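# A short proof of the convergence of functional locally modelled regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally modelled estimator of Barrientos-Marin, Ferraty and Vieu (2010) predicts a scalar response from a functional variable. We give a short proof of its pointwise almost complete convergence, and of its rate, for i.i.d. data. One algebraic identity reduces the problem to the positivity of six sums, and one Chernoff bound treats all six. The original hypotheses are kept, with two qualifications without which the statement is false, as we show by examples. First, either the response has a locally bounded conditional exponential moment, or the expected number of observations in the smoothing window grows at least as a power of the sample size. Second, unless the kernel is positive on $[0,1]$, the balance condition on the local model is required for all small radii, and not merely along the bandwidth sequence.

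**Keywords:** functional data; locally modelled regression; almost complete convergence; rates of convergence; small ball probabilities

**AMS Subject Classification:** 62G05; 62G08; 62G20

&nbsp;

Kernel smoothing is a standard way of regressing a scalar on a curve when no parametric form is available (Ferraty and Vieu 2006). Barrientos-Marin, Ferraty and Vieu (2010), henceforth BFV, replaced the local constant fit with a two-parameter one. Their main results, Theorems 4.1 and 4.2, state that the resulting estimator converges almost completely and give the rate. The method has since been extended to conditional densities (Demongeot, Laksaci, Madani, and Rachdi 2010), to uniform convergence (Leulmi and Messaci 2019) and to dependent data (Leulmi and Messaci 2018; Matsuoka and Torrent 2026).

The proof in BFV normalises a ratio of double sums by the expected weight and expands it into products of four averages. It then controls the averages, their products and their covariances, and bounds the bias separately. The most recent treatment known to us, Matsuoka and Torrent (2026), also works through a lower bound on the expected weights, and recovers the independent case under further assumptions. A more direct route is familiar in finite dimension (Fan and Gijbels 1996; Tsybakov 2009, Section 1.6): one keeps the local Gram matrix away from singularity, inverts it, and treats bias and noise in turn.

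The argument proposed here estimates no ratio, product or inverse matrix. It shows that the estimator is accurate as soon as six sums of i.i.d. variables are positive. Each sum has a positive mean, and the same one-sided bound applies to all of them. Turning an estimation error into the sign of a sum is an old device, used for ratios by Fieller (1954) and for M-estimators by Huber (1964) and Catoni (2012). The exponential bound is that of Chernoff (1952), truncated as in Fuk and Nagaev (1971). Our contribution is the factorisation (3) that brings these devices to bear on the locally modelled estimator.

The theorems of BFV cannot be proved exactly as printed, because their moment hypothesis (H8) admits a counterexample. We obtain their conclusions for every bandwidth that they allow, under the Bernstein-type form of (H8) that their argument needs. We also obtain them under (H8) as printed when the local sample size grows polynomially. Neither alternative can be relaxed on its own, in the sense of Proposition A.1. Their hypothesis (H7) has two possible readings. We adopt the one in which the radius tends to zero; the other suffices for positive kernels and fails for the quadratic kernel.

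Section 1 fixes the notation, Section 2 contains the algebraic step, and Section 3 states the theorems and derives them from two lemmas. These lemmas are proved in Appendices 2 and 3. Appendices 1 and 4 discuss the hypotheses and play no part in the main proof.

## 1. Position of the problem

Let $(\mathcal X_i,Y_i)_{i=1,\dots,n}$ be independent copies of a pair $(\mathcal X,Y)$ valued in $\mathcal H\times\mathbb R$. We wish to estimate $m(x)=\mathbb E(Y\mid\mathcal X=x)$ at a fixed element $\chi$ of $\mathcal H$. Two real locating functions $\delta$ and $\beta$ are given. Since $\chi$ is fixed, we write
$$
d(x)=|\delta(x,\chi)|,\qquad \beta(x)=\beta(x,\chi),\qquad B(u)=\{x:\ d(x)\le u\}.
$$
For a kernel $K$ and a bandwidth $h=h_n$, put $K_i=K(d(\mathcal X_i)/h)$ and $\beta_i=\beta(\mathcal X_i)$. The locally modelled estimator is the intercept of the least squares fit of the $Y_i$ on the $\beta_i$ with weights $K_i$:
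$$
\widehat m(\chi)=\frac{\sum_{i,j}w_{ij}Y_j}{\sum_{i,j}w_{ij}},\qquad w_{ij}=\beta_i(\beta_i-\beta_j)K_iK_j. \tag{1}
$$
It may be given any value when the denominator vanishes. Multiplying $K$ by a positive constant does not change (1), so we take $0\le K\le1$.

Recall that $T_n=o_{\rm a.co.}(1)$ means that $\sum_nP(|T_n|>\epsilon)<\infty$ for every $\epsilon>0$. Likewise, $T_n=O_{\rm a.co.}(r_n)$ means that $\sum_nP(|T_n|>Lr_n)<\infty$ for some $L$.

## 2. Reduction to six sums

### 2.1. *Factorisation of the weights*

Let $M_2$ be a constant such that $|\beta|\le M_2d$, as in (H3) below. Set $t_i=\beta_i/(M_2h)$, so that $|t_i|\le1$ whenever $\mathcal X_i\in B(h)$, and define
$$
Z_i=Y_i-m(\chi),\qquad p_i^\pm=K_i(1\pm t_i),\qquad q_i^\pm=K_it_i(t_i\pm1). \tag{2}
$$
Since $(t_i-1)(1+t_j)+(t_i+1)(1-t_j)=2(t_i-t_j)$, we have
$$
\frac{2\,w_{ij}}{(M_2h)^2}=q_i^-p_j^++q_i^+p_j^-. \tag{3}
$$

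**Lemma 2.1.** *Let $\rho>0$, and suppose that the six sums*
$$
\sum_iq_i^\pm,\qquad \sum_ip_i^\pm(\rho+Z_i),\qquad \sum_ip_i^\pm(\rho-Z_i) \tag{4}
$$
*are positive. Then the denominator in (1) is positive and $|\widehat m(\chi)-m(\chi)|<\rho$.*

*Proof.* Multiply (3) by $\rho+Z_j$, or by $\rho-Z_j$, and sum over $i$ and $j$. In both cases the right-hand side becomes a sum of two products of positive numbers. Hence $\big|\sum_{i,j}w_{ij}Z_j\big|<\rho\sum_{i,j}w_{ij}$, which gives both assertions. ∎

### 2.2. *Interpretation and comments*

The weights $p_i^+$ and $p_i^-$ are nonnegative, and they define two local constant estimators, tilted in opposite directions. When the first two sums in (4) are positive, identity (3) makes $\widehat m(\chi)$ a convex combination of these two. The other four sums say that both are within $\rho$ of $m(\chi)$.

## 3. Asymptotic properties

We follow the numbering of BFV. The first hypotheses concern the distribution of $\mathcal X$, the regression operator and the local model. As in the proofs of BFV, small ball probabilities refer to $|\delta|$.

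**(H1)** With $\varphi(u_1,u_2)=P(u_1\le d(\mathcal X)\le u_2)$, one has $\varphi(u):=\varphi(0,u)>0$ for all $u>0$.

**(H2$_C$)** $\omega(u):=\sup_{x\in B(u)}|m(x)-m(\chi)|\to0$ as $u\to0$.

**(H2$_L$)** $|m(x)-m(\chi)|\le C\,d(x)^\nu$ for all $x$, for some $C,\nu>0$.

**(H3)** $M_1d\le|\beta|\le M_2d$ for some $0<M_1<M_2$.

The next ones involve the kernel and the bandwidth.

**(H4)** $K$ is nonnegative, vanishes outside $[0,1]$ and is differentiable on $[0,1]$.

**(H5)** $h\to0$ and $\log n/(n\varphi(h))\to0$.

**(H6)** For some $C>0$ and all large $n$, the Lebesgue integral $\int_0^1\varphi(zh,h)\,\frac{\rm d}{{\rm d}z}\big(z^2K(z)\big)\,{\rm d}z$ exceeds $C\varphi(h)$.

**(H7)** $u\int_{B(u)}\beta\,{\rm d}P=o\big(\int_{B(u)}\beta^2\,{\rm d}P\big)$ as $u\to0$, where $P$ stands for the law of $\mathcal X$.

BFV write (H7) with $h$ in place of $u$. If it is required only along the sequence $h_n$, the theorems below remain true when $K>0$ on $[0,1]$ (Proposition A.4). They become false for the quadratic kernel (Proposition A.2).

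Finally, BFV make the following assumption on the response.

**(H8)** For each $k\ge2$, the operator $\sigma_k(x)=\mathbb E(Y^k\mid\mathcal X=x)$ is continuous.

We use it only to know that each $\sigma_k$ is bounded on some ball $B(u_k)$. A Bernstein-type inequality also needs control of the growth of these bounds in $k$. Hypothesis (H8) gives none, and it is in fact insufficient (Proposition A.1). We therefore assume either one of the following.

**(H8a)** For some $s_0,u_0>0$, the operator $\mathbb E(e^{s_0|Y|}\mid\mathcal X=x)$ is bounded on $B(u_0)$.

**(H8b)** (H8) holds, and $n\varphi(h)\ge n^\gamma$ for some $\gamma>0$ and all large $n$.

Hypothesis (H8a) is equivalent to Bernstein's condition $\mathbb E(|Y|^k\mid\mathcal X=x)\le k!\,C^k$ on a fixed ball. It requires no continuity and puts no restriction on the bandwidth.

**Theorem 3.1.** *Under* (H1), (H2$_C$), (H3)–(H7), *and either* (H8a) *or* (H8b),
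$$
\widehat m(\chi)-m(\chi)=o_{\rm a.co.}(1).
$$

**Theorem 3.2.** *Under* (H1), (H2$_L$), (H3)–(H7), *and either* (H8a) *or* (H8b),
$$
\widehat m(\chi)-m(\chi)=O(h^\nu)+O_{\rm a.co.}\left(\sqrt{\frac{\log n}{n\varphi(h)}}\right).
$$

Write $r=\sqrt{\log n/(n\varphi(h))}$. In view of Lemma 2.1, only the signs of the sums (4) matter. They are settled by two lemmas.

**Lemma 3.3.** *Under* (H1) *and* (H3)–(H7), *there is $c>0$ such that, for large $n$,*
$$
\mathbb Ep_1^\pm\ge\mathbb Eq_1^\pm\ge c\,\varphi(h).
$$

**Lemma 3.4.** *Under the hypotheses of Theorem 3.1, there is $L>0$ such that, for $\rho=\omega(h)+Lr$, each sum $S_n$ in (4) satisfies $\sum_nP(S_n\le0)<\infty$.*

Lemmas 2.1 and 3.4 give
$$
\sum_nP\big(|\widehat m(\chi)-m(\chi)|\ge\omega(h)+Lr\big)<\infty. \tag{5}
$$
Theorem 3.1 follows because $\omega(h)+Lr\to0$. Theorem 3.2 follows because (H2$_L$) implies (H2$_C$) with $\omega(h)\le Ch^\nu$.

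## 4. Perspectives and conclusion

Consistency and the rate both come from the single bound (5), in which the bias term is the modulus of continuity with constant one. Lemma 2.1 is deterministic. For dependent samples it would therefore be enough to bound the lower tails of the sums (4), without computing $\mathbb Ew_{ij}$. We have not pursued this direction.

## References

Barrientos-Marin, J., Ferraty, F., and Vieu, P. (2010), 'Locally Modelled Regression and Functional Data', *Journal of Nonparametric Statistics*, 22, 617–632.

Catoni, O. (2012), 'Challenging the Empirical Mean and Empirical Variance: A Deviation Study', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Chernoff, H. (1952), 'A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations', *The Annals of Mathematical Statistics*, 23, 493–507.

Demongeot, J., Laksaci, A., Madani, F., and Rachdi, M. (2010), 'Estimation locale linéaire de la densité conditionnelle pour des données fonctionnelles', *Comptes Rendus Mathématique*, 348, 931–934.

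Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and its Applications*, London: Chapman & Hall.

Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis: Theory and Practice*, New York: Springer.

Fieller, E.C. (1954), 'Some Problems in Interval Estimation', *Journal of the Royal Statistical Society, Series B*, 16, 175–185.

Fuk, D.Kh., and Nagaev, S.V. (1971), 'Probability Inequalities for Sums of Independent Random Variables', *Theory of Probability and its Applications*, 16, 643–660.

Huber, P.J. (1964), 'Robust Estimation of a Location Parameter', *The Annals of Mathematical Statistics*, 35, 73–101.

Leulmi, S., and Messaci, F. (2018), 'Local Linear Estimation of a Generalized Regression Function with Functional Dependent Data', *Communications in Statistics – Theory and Methods*, 47, 5795–5811.

Leulmi, S., and Messaci, F. (2019), 'A Class of Local Linear Estimators with Functional Data', *Journal of Siberian Federal University, Mathematics & Physics*, 12, 379–391.

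Matsuoka, D.H., and Torrent, H.S. (2026), 'Strong Consistency of the Local Linear Estimator for a Generalized Regression Function with Dependent Functional Data', arXiv:2603.04690.

Rudin, W. (1987), *Real and Complex Analysis* (3rd ed.), New York: McGraw-Hill.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

## Appendix 1. Remarks on (H7) and (H8)

Both examples use the following model. Let $e$ be a unit vector of a Hilbert space $\mathcal H$, and take $\chi=0$, $\mathcal X=Ue$ for a real variable $U$, and $\delta(x,x')=\beta(x,x')=\langle x-x',e\rangle$. The response $Y$ is symmetric, independent of $U$, and has all moments finite. Then $m\equiv0$, and (H2$_L$), (H3) and (H8) hold.

First let $U$ be uniform on $[-1,1]$ and $K=1_{[0,1]}$. Then $\varphi(h)=h$ for $h\le1$, the integral in (H6) is $h/3$, and the left-hand side of (H7) is zero. So all the hypotheses of BFV hold as soon as (H5) does. Put $N_n=nh$.

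**Proposition A.1.** *In this model, $\sum_nP(|\widehat m(\chi)|>1)=\infty$ in each of the following cases.*

(i) *$N_n=(\log n)^2$ and $P(|Y|>y)=\exp(-y^{1/4})$.*

(ii) *The law of $Y$ is any admissible one without an exponential moment, and $h$ is a suitable sequence satisfying* (H5).

(iii) *The bandwidth is any nonincreasing sequence satisfying* (H5) *but not the growth condition in* (H8b), *and the law of $Y$ is a suitable admissible one.*

Case (i) contradicts Theorems 4.1 and 4.2 of BFV as printed.

*Proof.* The number of $U_i$ in $[-h,h]$ is binomial with mean $N_n\to\infty$. For large $n$ it thus lies between $2$ and $2N_n$ with probability at least $1/2$. On that event, almost surely, $\widehat m(\chi)=\sum_jW_jY_j$, where the $W_j$ depend only on the $U_i$, add up to one, and at most $2N_n$ of them are nonzero. Hence some $W_{j_0}$ is at least $1/(2N_n)$. Given the $U_i$, the sum of the other terms is symmetric and independent of $Y_{j_0}$. Therefore, for large $n$,
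$$
P(|\widehat m(\chi)|>1)\ge\tfrac14P(|Y|>2N_n). \tag{A1}
$$

(i) Here $P(|Y|>2N_n)=\exp(-2^{1/4}\sqrt{\log n})$, which eventually exceeds $1/n$.

In the other two cases we choose integers with $n_1\ge2$ and $n_{k+1}>2n_k$, and arrange that $P(|Y|>2N_n)\ge1/n_k$ for $n_k\le n<2n_k$. By (A1), all but finitely many of these blocks contribute at least $1/4$ to the series.

(ii) For each $k$ there are infinitely many $n$ with $P(|Y|>k\log n)\ge1/n$, since otherwise $\mathbb Ee^{|Y|/(2k)}$ would be finite. Take $n_k$ among them. Set $2N_n=k\log n_k$ on the $k$th block and $N_n=(\log n)^2$ elsewhere. Since $n_k\ge2^k$, (H5) holds.

(iii) Take $n_k$ with $N_{n_k}\le n_k^{1/k}$. By monotonicity of $h$, we have $N_n\le2n_k^{1/k}$ on the $k$th block. Let $|Y|$ put mass $1/n_k$ at $5n_k^{1/k}$ for each $k$, and the remaining mass at $0$. All moments are finite because $n_k\ge2^k$. ∎

**Proposition A.2.** *Let $K(z)=(1-z^2)1_{[0,1]}(z)$ and let $Y$ be standard normal. One can choose $U$ and $h$ so that* (H1)–(H6), (H8) *and* (H8a) *hold,* (H7) *holds along the sequence $h_n$, and $\widehat m(\chi)$ does not converge to $m(\chi)$ in probability.*

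*Proof.* For $k\ge1$, put $a_k=8^{-k}$, $\eta_k=2^{-k-1}$ and $\pi_k=b\,2^{-k^2}$, with $b$ such that $\sum_k\pi_k=1$. Let $U$ take each of the three values
$$
-a_k,\qquad a_k(\tfrac12-\eta_k),\qquad a_k(\tfrac12+\eta_k),
$$
which we call level $k$, with probability $\pi_k/3$. Set $n_k=k^32^{k^2}$, and $h=a_k$ for $n_k\le n<n_{k+1}$.

The ball $B(a_k)$ contains exactly the levels $l\ge k$, so $\pi_k\le\varphi(h)\le2\pi_k$. Thus $n\varphi(h)\ge bk^3$ while $\log n=O(k^2)$, which gives (H5). The integral in (H6) equals $\mathbb E[(U/h)^2K(|U|/h)]$ by (A2) below, and the two positive atoms of level $k$ bound it from below by a multiple of $\pi_k$. Every level is centred, so $\int_{B(h)}\beta\,{\rm d}P=0$.

Now take $n=n_k$. The atom $-a_k$ has kernel weight zero, and the expected number of observations from levels $l>k$ is $O(k^34^{-k})$. Hence, with probability tending to one, only the two positive atoms of level $k$ carry weight, and each holds between $1$ and $bk^3$ observations. The fitted line then passes through the two group means $\overline Y_-$ and $\overline Y_+$, so that
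$$
\widehat m(\chi)=\frac{(\frac12+\eta_k)\overline Y_--(\frac12-\eta_k)\overline Y_+}{2\eta_k}.
$$
Given the $U_i$, this is a centred normal variable with variance at least $4^{k-1}/(bk^3)$, which tends to infinity. ∎

## Appendix 2. Preliminary technical lemma

**Lemma A.3.** *Let $\xi_1,\dots,\xi_n$ be independent copies of an integrable variable $\xi$. For $s>0$ and $0<\tau\le\infty$,*
$$
P\Big(\sum_i\xi_i\le0\Big)\le nP(|\xi|>\tau)+\exp\Big(-ns\,\mathbb E\xi+ns^2\,\mathbb E\big[\xi^2e^{s\min(|\xi|,\tau)}\big]\Big).
$$

*Proof.* Let $\zeta=\max(\xi,-\tau)$, and define $\zeta_i$ in the same way. Outside an event of probability at most $nP(|\xi|>\tau)$, all the $\zeta_i$ equal the $\xi_i$. Markov's inequality gives $P(\sum_i\zeta_i\le0)\le(\mathbb Ee^{-s\zeta})^n$. Taylor's formula gives $e^x\le1+x+x^2e^{\max(x,0)}$, whence
$$
e^{-s\zeta}\le1-s\xi+s^2\xi^2e^{s\min(|\xi|,\tau)}.
$$
Take expectations and use $1+x\le e^x$. ∎

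## Appendix 3. Proofs of main results

*Proof of Lemma 3.3.* We have $p_1^\pm-q_1^\pm=K_1(1-t_1^2)\ge0$ and $\mathbb Eq_1^\pm=\mathbb EK_1t_1^2\pm\mathbb EK_1t_1$. It is therefore enough to show that $\mathbb EK_1t_1^2\ge2c\varphi(h)$ for some $c>0$, and that $\mathbb EK_1t_1=o(\varphi(h))$. Put $D=d(\mathcal X_1)/h$.

The first bound is obtained as in BFV. With $g(z)=z^2K(z)$, Fubini's theorem gives
$$
\int_0^1\varphi(zh,h)g'(z)\,{\rm d}z=\mathbb E\Big[1_{\{D\le1\}}\int_0^Dg'(z)\,{\rm d}z\Big]=\mathbb E(K_1D^2). \tag{A2}
$$
The last step uses the fact that an everywhere differentiable function with integrable derivative is the integral of that derivative (Rudin 1987, Theorem 7.21). Since $|t_1|\ge(M_1/M_2)D$, the bound follows from (H6).

For the second, (H3) and (H7) give $\int_{B(u)}\beta\,{\rm d}P=o(u\varphi(u))$. Taking $u=zh$ shows that $\mathbb E[f(D)t_1]=o(\varphi(h))$ when $f=1_{[0,z]}$ with $0<z\le1$. The same then holds for linear combinations $f$ of such indicators. These approximate the continuous function $K$ uniformly on $[0,1]$, and replacing $f$ with $K$ changes the expectation by at most $\varphi(h)\sup|K-f|$. ∎

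*Proof of Lemma 3.4.* Let $L>0$, to be chosen below, and take $n$ large enough that $\rho\le1$. Let $\xi$ be the first term of any one of the six sums, and put $\Lambda=2(1+|Z_1|)$. Then
$$
|\xi|\le\Lambda\,1_{B(h)}(\mathcal X_1)\qquad\text{and}\qquad\mathbb E\xi\ge cLr\,\varphi(h). \tag{A3}
$$
The first inequality is clear from (2). For $\xi=q_1^\pm$, the second follows from Lemma 3.3, since $Lr\le1$. For the other four sums it follows from the same lemma, because $p_1^\pm\ge0$ and $\mathbb E(\rho\pm Z_1\mid\mathcal X_1)\ge\rho-\omega(h)=Lr$ on $B(h)$.

Apply Lemma A.3 with $s=r$, taking $\tau=\infty$ under (H8a) and $\tau=1/r$ under (H8b). In the first case $\Lambda^2e^{r\Lambda}\le Ce^{s_0|Y_1|}$ once $r\le s_0/4$. In the second, $e^{r\min(|\xi|,\tau)}\le e$ and $\sigma_2$ is bounded near $\chi$. So in both cases, for large $n$,
$$
\mathbb E\big[\xi^2e^{r\min(|\xi|,\tau)}\big]\le V\varphi(h),
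$$
with a constant $V$ that does not depend on $L$. Since $nr^2\varphi(h)=\log n$, we obtain
$$
P\Big(\sum_i\xi_i\le0\Big)\le nP(|\xi|>\tau)+n^{V-cL}.
$$
Choose $L=(V+2)/c$, so that the last term is $n^{-2}$. The other term vanishes under (H8a). Under (H8b), Markov's inequality with an even exponent $k>4/\gamma$ bounds it by
$$
nr^k\,\mathbb E|\xi|^k=O\big(n^{1-k\gamma/2}(\log n)^{k/2}\big),
$$
which is summable. ∎

*Remark.* If (H8a) and (H8b) are replaced with (H8) alone, convergence in probability survives. Indeed, (A3) also holds with $r=(n\varphi(h))^{-1/2}$, and Chebyshev's inequality then gives $P(\sum_i\xi_i\le0)\le C/L^2$ for large $n$. By Lemma 2.1, $|\widehat m(\chi)-m(\chi)|\le\omega(h)+O_P\big((n\varphi(h))^{-1/2}\big)$.

## Appendix 4. Remark on positive kernels

**Proposition A.4.** *Theorems 3.1 and 3.2 remain true if* (H6) *and* (H7) *are replaced with the condition that $\mathbb Ew_{12}\ge Ch^2\varphi(h)^2$ for some $C>0$ and all large $n$. Given* (H1) *and* (H3)–(H6), *this condition holds when $K>0$ on $[0,1]$ and* (H7) *is satisfied along the sequence $h_n$.*

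This lower bound on $\mathbb Ew_{12}$ is the only purpose that (H6) and (H7) serve in the proof of BFV.

*Proof.* Put $\mu_l=\mathbb E(K_1t_1^l)/\varphi(h)$, so that $|\mu_l|\le1$. The condition reads $\mu_0\mu_2-\mu_1^2\ge\kappa$ for a constant $\kappa\in(0,1]$, and it implies $\mu_2\ge\kappa$. Replace the weights in (2) with
$$
p_i^\pm=K_i\Big(1-\frac{\mu_1}{\mu_2}\,t_i\pm\frac\kappa2\,t_i\Big),\qquad q_i^\pm=\pm t_i\,p_i^\pm .
$$
Identity (3) holds with $\kappa$ in place of $2$, so Lemma 2.1 is unchanged. The new weights vanish outside $B(h)$ and are bounded in absolute value by $C_0=2+1/\kappa$. Their means satisfy
$$
\frac{\mathbb Eq_1^\pm}{\varphi(h)}=\frac{\kappa\mu_2}2\ge\frac{\kappa^2}2,\qquad
\frac{\mathbb Ep_1^\pm}{\varphi(h)}=\frac{\mu_0\mu_2-\mu_1^2}{\mu_2}\pm\frac{\kappa\mu_1}2\ge\frac\kappa2 .
$$
Take $\rho=2C_0\,\omega(h)/\kappa+Lr$. The terms of the last four sums in (4) then have mean at least $(\kappa\rho/2-C_0\omega(h))\varphi(h)=\kappa Lr\varphi(h)/2$. Thus (A3) holds with $c=\kappa^2/2$ and $\Lambda=C_0(1+|Z_1|)$. The rest of the proof of Lemma 3.4 applies with these constants, and both theorems follow.

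Now suppose that $K_{\min}=\min_{[0,1]}K>0$, and write $I=1_{B(h)}(\mathcal X_1)$. Then
$$
\mu_0\mu_2-\mu_1^2=\frac{\mathbb E[K_1K_2(t_1-t_2)^2]}{2\varphi(h)^2}
\ge K_{\min}^2\left\{\frac{\mathbb E(It_1^2)}{\varphi(h)}-\Big(\frac{\mathbb E(It_1)}{\varphi(h)}\Big)^2\right\}.
$$
The first term in braces is bounded away from zero by (H3), (H6) and (A2). The second tends to zero by (H3) and by (H7) along $h_n$. ∎
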